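# Two Short Arguments for Recourse and Availability in Linear Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that learns from ratings can be steered by the people who supply them. Dean, Rich, and Recht bounded the effort this takes in a matrix factorization model, in terms of latent distances and the pseudoinverse of a control matrix. We give a simpler proof of their theorem. It rests on the fact that a least squares fit does not move when it receives data that it already predicts exactly. This removes the matrix calculation from the original proof and treats edits to old ratings and reactions to new items at once. We also derive their convex hull criterion for item availability from a single nearest point, without linear programming duality. Both proofs include bias terms. Finally, we show that the bound must be averaged over reachable items, as in the body of their paper, and not over all unseen items, as printed in its appendix.

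## 1 Introduction

Much of what people watch, read, and listen to is chosen by a model fitted to their past behavior. When their interests change, their main means of changing the selection is to rate things differently. Which items can they obtain in this way? How far must their ratings move?

Dean, Rich, and Recht [1] made these questions precise for linear preference models. They answered the first with a convex hull criterion. They answered the second with an upper bound on the *difficulty of recourse*, which is the theorem of their paper (Result 3, restated with biases as Theorem A.3).

Their proof of the bound treats two kinds of user action separately. For reactions to new items, it expands the predicted ratings and the updated user factor in closed form. It then relates the inverse Gram matrices before and after the update through a matrix identity, after which most terms cancel. This cancellation can be seen without computing anything: a point that minimizes each of two functions also minimizes their sum.

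**Contributions.** We use this observation to prove the bound by one argument, which needs neither the closed forms nor the matrix identity. It holds item by item, for every norm and every number of recommendations, and it allows edits and reactions to be mixed. We also give a short direct proof of the convex hull criterion. Section 2 sets up the model, and Section 3 states the results without biases. Appendix A gives the general statements and complete proofs, which rely on no result of [1]. It ends with two examples that settle how the printed statement of Theorem A.3 in [1] must be read.

### 1.1 Related Work

Recourse for linear classifiers was formulated by Ustun, Spangher, and Liu [2], and [1] carried it over to recommendation. Later work considers sensitivity to the choice of model [3], stochastic selection rules [4], and sets of items recommended together [5]. In [4], the sufficiency of the vertex condition is proved again by linear programming duality. The same geometry decides which classes a softmax layer can rank first [6, 7]. For the difficulty bound, we know of no earlier proof other than the one in [1].

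Our tools are classical. The invariance of a least squares fit under the insertion of its own fitted values underlies Yates's treatment of missing plots [8] and the leave-one-out lemma of Craven and Wahba [9]. Adjoining unit vectors to a convex hull and taking the point nearest the origin is how von Neumann and Morgenstern prove their theorem of the alternative [10, §16]. The action that certifies the difficulty bound is the one chosen in [1], rewritten as a displacement from the action of zero cost. Our contribution is to use these ideas in place of the longer arguments, and we prove each where it is needed.

## 2 Problem Setting

We use the model of [1] with real-valued ratings. A user $u$ has given ratings $r_{uj}$ to the items $j\in\Omega_u$. An *action* $\mathbf a\in\mathbb R^{\Omega_m}$ sets the ratings of a set $\Omega_m$ of mutable items and leaves the others alone. Afterwards the rated items are $\Omega=\Omega_u\cup\Omega_m$, and the system recommends from the finite set $\Omega^{\mathsf c}$ of unseen items.

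For *history edits*, $\Omega_m=\Omega_u$. For *reactions*, $\Omega_m$ is a batch of recommended items, disjoint from $\Omega_u$. We allow any $\Omega_m$.

**Definition 2.1.** An unseen item $i$ is *reachable* if some action causes it to be recommended. Write $\mathrm{cost}_i$ for the infimum of the costs of these actions, and $\Omega_r$ for the set of reachable items. When $\Omega_r\ne\emptyset$, the *difficulty of recourse* is the mean of $\mathrm{cost}_i$ over $\Omega_r$.

The cost of an action is specified in Section 3.2.

### 2.1 Linear Preference Models

Each item has a factor $\mathbf q_j\in\mathbb R^d$, and $Q_S$ is the matrix with rows $\mathbf q_j^\top$ for $j\in S$. A user with factor $\mathbf p$ has predicted ratings $\mathbf q_j^\top\mathbf p$. Biases are added in Appendix A.

The *item-region* $\mathcal P_i$ is the set of factors $\mathbf p$ at which $i$ is among the top $N$ unseen items. For $N=1$, this means that its prediction strictly exceeds that of every other unseen item. We call $i$ *available* if $\mathcal P_i\neq\emptyset$.

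The user factor is fitted to the ratings by ridge regression with parameter $\lambda\geq0$. We assume that $Q_{\Omega_u}^\top Q_{\Omega_u}+\lambda I$ is invertible, as it is whenever $\lambda>0$, so all fits below are unique. The fit to the original history is $\mathbf p_u$. The fit after an action is affine in that action:

$$
\mathbf p(\mathbf a)=\mathbf v_0+B\mathbf a,\qquad B=(Q_\Omega^\top Q_\Omega+\lambda I)^{-1}Q_{\Omega_m}^\top. \tag{1}
$$

Here $B$ is the *control matrix* and $\mathbf v_0=\mathbf p(\mathbf 0)$. Let $B^\dagger$ be the Moore–Penrose pseudoinverse. Then $\Pi=BB^\dagger$ is the orthogonal projection onto the range of $B$, and we set $\Pi^\perp=I-\Pi$.

## 3 Recourse and Availability

The three results in this section are due to [1] and keep their numbers from that paper.

### 3.1 Item Availability

Call $\mathbf q_i$ a *vertex* if it is not a convex combination of the factors of the other unseen items. Convex weights are nonnegative and sum to one.

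**Result 1.** *For $N=1$, item $i$ is available if and only if $\mathbf q_i$ is a vertex.*

An item whose factor is an average of its competitors' factors can never beat all of them. For the converse, the proof constructs a winning user factor from the point of a polytope nearest the origin.

**Result 2.** *For $N=1$, item $i$ is reachable if $B^\top\mathbf q_i$ is a vertex among the vectors $B^\top\mathbf q_j$, $j\in\Omega^{\mathsf c}$. If $Q_{\Omega_m}$ has rank $d$, every available item is reachable.*

The first statement is the same criterion, applied in the space of actions.

### 3.2 Bound on Difficulty of Recourse

The cost of an action is $\|\mathbf a-\widehat{\mathbf a}\|$. The *reference action* $\widehat{\mathbf a}$ keeps the old ratings and agrees with the model on new items:

$$
\widehat a_j=\begin{cases} r_{uj}, & j\in\Omega_m\cap\Omega_u,\\ \mathbf q_j^\top\mathbf p_u, & j\in\Omega_m\setminus\Omega_u.\end{cases} \tag{2}
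$$

This covers both cost functions of [1]. The norms on actions and on factors are arbitrary, and $\|B^\dagger\|$ is the induced operator norm. As in [1], item $i$ is *aligned* if

$$
\Pi\mathbf q_i+\Pi^\perp\mathbf v_0\in\mathcal P_i. \tag{3}
$$

**Result 3.** *If every reachable item is aligned, then*

$$
\text{difficulty of recourse}\ \le\ \|B^\dagger\|\cdot\frac1{|\Omega_r|}\sum_{i\in\Omega_r}\|\mathbf q_i-\mathbf p_u\|.
$$

The reference action only adds squared residuals that vanish at $\mathbf p_u$, so it leaves the user at $\mathbf p_u$. Changing that action by $B^\dagger(\mathbf q_i-\mathbf p_u)$ then moves the user to the point in (3). These two steps are the whole proof, and they are written out with biases in Theorem A.3.

## 4 Discussion

The proof of the difficulty bound uses only two properties of the update: it is affine in the action, and it ignores new data with zero residual. The proof therefore applies unchanged to positively weighted least squares with any positive definite quadratic regularizer, with $B$ the linear part of the update. It uses nothing about the shape of $\mathcal P_i$. Top-$N$ selection can thus be replaced by any deterministic rule based on the user factor.

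## A Full Results

### A.1 The model with biases

Predictions are now $\mathbf q_j^\top\mathbf p+\beta_j$, where $\beta_j=b_j+c_u+\mu$ collects the item, user, and overall biases. We follow the conventions of the proof of Theorem A.3 in [1]. The reference action remains (2), and $\mathbf p_u$ and $\mathbf p(\mathbf a)$ are the respective minimizers of

$$
\begin{aligned}
F_u(\mathbf p)&=\lambda\|\mathbf p\|_2^2+\sum_{j\in\Omega_u}(\mathbf q_j^\top\mathbf p-r_{uj}-\beta_j)^2,\\
F_{\mathbf a}(\mathbf p)&=\lambda\|\mathbf p\|_2^2+\sum_{j\in\Omega}(\mathbf q_j^\top\mathbf p-r_j-\beta_j)^2.
\end{aligned}
$$

In the second line, $r_j=a_j$ on $\Omega_m$ and $r_j=r_{uj}$ elsewhere. Equation (1) still holds, with the biases absorbed in $\mathbf v_0$. Other conventions are covered at the end of this appendix.

Let $\mathbf e\in\mathbb R^{\Omega_m}$ have entries $\beta_j$ for $j\notin\Omega_u$ and $0$ for $j\in\Omega_u$, and put $\mathbf p_b=B\mathbf e$. For history edits, $\mathbf p_b=\mathbf 0$. For reactions, $\mathbf p_b=B(\mathbf b_{\Omega_m}+c_u+\mu)$ is the bias shift of [1].

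### A.2 Main results

Setting the biases to zero in the following statements gives Results 1–3. In the two propositions, $j$ ranges over the unseen items other than $i$.

**Proposition A.1** (Result 1 with bias). *For $N=1$, the region $\mathcal P_i$ is empty if and only if there are convex weights $w_j$ with*

$$
\mathbf q_i=\sum_jw_j\mathbf q_j,\qquad b_i\le\sum_jw_jb_j. \tag{4}
$$

**Proof.** If (4) holds, then at every $\mathbf p$ the prediction for $i$ is at most a weighted average of the other predictions. Hence $\mathcal P_i=\emptyset$.

Suppose there are no such weights. Let $K\subset\mathbb R^{d+1}$ be the convex hull of $(\mathbf 0,1)$ and the points $\mathbf y_j=(\mathbf q_i-\mathbf q_j,\ b_i-b_j)$. A convex combination equal to the origin would put positive total weight on the $\mathbf y_j$, and normalizing those weights would give (4). So the point $\mathbf z=(\mathbf x,t)$ of the compact set $K$ nearest the origin is nonzero.

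For $\mathbf y\in K$, the function $\|\mathbf z+\theta(\mathbf y-\mathbf z)\|_2^2$ of $\theta\in[0,1]$ is smallest at $0$. Its derivative there is nonnegative, so $\mathbf y^\top\mathbf z\ge\|\mathbf z\|_2^2>0$. Taking $\mathbf y=(\mathbf 0,1)$ gives $t>0$. Taking $\mathbf y=\mathbf y_j$ and dividing by $t$ gives $(\mathbf q_i-\mathbf q_j)^\top(\mathbf x/t)+b_i-b_j>0$ for every $j$. Thus $\mathbf x/t\in\mathcal P_i$. $\square$

**Proposition A.2** (Result 2 with bias). *Both statements of Result 2 hold for arbitrary biases.*

**Proof.** As functions of $\mathbf a$, the predictions form a linear model with item factors $B^\top\mathbf q_k$ and item biases $b_k+\mathbf q_k^\top\mathbf v_0$. If $B^\top\mathbf q_i$ is a vertex, no weights satisfy the equality in (4) for this model. Proposition A.1 then supplies an action at which $i$ wins.

If $Q_{\Omega_m}$ has rank $d$, so does $B$. Then $\mathbf p(\mathbf a)$ takes every value in $\mathbb R^d$, so it meets every nonempty region. $\square$

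The main theorem does not depend on these propositions.

**Theorem A.3** (Result 3 with bias). *For any $N$ and any mutable set, every aligned unseen item $i$ is reachable, with*

$$
\mathrm{cost}_i\le\big\|B^\dagger\big(\mathbf q_i-(\mathbf p_u+\mathbf p_b)\big)\big\|. \tag{5}
$$

*In particular, if every reachable item is aligned, then*

$$
\text{difficulty of recourse}\ \le\ \|B^\dagger\|\cdot\frac1{|\Omega_r|}\sum_{i\in\Omega_r}\|\mathbf q_i-(\mathbf p_u+\mathbf p_b)\|. \tag{6}
$$

**Proof.** The action $\widehat{\mathbf a}-\mathbf e$ keeps the old ratings and gives each new item the rating $\mathbf q_j^\top\mathbf p_u-\beta_j$. Therefore

$$
F_{\widehat{\mathbf a}-\mathbf e}(\mathbf p)=F_u(\mathbf p)+\sum_{j\in\Omega\setminus\Omega_u}\big(\mathbf q_j^\top(\mathbf p-\mathbf p_u)\big)^2 .
$$

Both terms are minimized at $\mathbf p_u$, so $\mathbf p(\widehat{\mathbf a}-\mathbf e)=\mathbf p_u$. By (1), the point $\widehat{\mathbf p}=\mathbf p(\widehat{\mathbf a})$ equals $\mathbf p_u+\mathbf p_b$.

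Now take $\mathbf a=\widehat{\mathbf a}+B^\dagger(\mathbf q_i-\widehat{\mathbf p})$. Since $\widehat{\mathbf p}-\mathbf v_0$ lies in the range of $B$,

$$
\mathbf p(\mathbf a)=\widehat{\mathbf p}+\Pi(\mathbf q_i-\widehat{\mathbf p})=\Pi\mathbf q_i+\Pi^\perp\mathbf v_0\in\mathcal P_i .
$$

The cost of $\mathbf a$ is the right side of (5). Applying the operator norm and averaging over $\Omega_r$ gives (6). $\square$

### A.3 Examples concerning the printed statement

**Example A.4** (The averaging set). Result 3 of [1] averages over $\Omega_r$, as (6) does. Its restatement in the appendix of [1] averages over $\Omega^{\mathsf c}$. The two agree when every unseen item is reachable, but the second form is false in general.

Take $d=N=\lambda=1$, no biases, and absolute values as norms. The history is one item with factor $1$ and rating $2$, so $p_u=1$. For history edits, $B=1/2$. For reactions, add an item with factor $3$, which is the one recommended, so that $B=3/11$.

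In either case, let $\Omega^{\mathsf c}$ consist of two items with factors $2$ and $-2$ and seven items with factor $1$. Only the first two are reachable. Their regions are $\{p>0\}$ and $\{p<0\}$, so both are aligned, and their costs are $0$ and $1/B$. The difficulty is $1/(2B)$. Averaging over $\Omega^{\mathsf c}$ would bound it by $(1+3)/(9B)$, which is smaller.

**Example A.5** (Bias conventions). The update printed in [1] adds $\beta_j$ to each rating, and the proof there measures reactions from $\mathbf q_j^\top\mathbf p_u$. More generally, let the update add $s_j$, and let reactions be measured from $\mathbf q_j^\top\mathbf p_u+t_j$. Put $e_j=s_j+t_j$ on new items. The identity for $F_{\widehat{\mathbf a}-\mathbf e}$ is unchanged, so the same proof gives (5) and (6) with distances measured from $\mathbf p_u+B\mathbf e$. Keeping $\mathbf p_b$ as in Section A.1, we obtain:

| Update | Reference for a new item | Distances measured from |
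|---|---|---|
| adds $\beta_j$ | $\mathbf q_j^\top\mathbf p_u$ | $\mathbf p_u+\mathbf p_b$ |
| subtracts $\beta_j$ | $\mathbf q_j^\top\mathbf p_u+\beta_j$ | $\mathbf p_u$ |
| adds $\beta_j$ | $\mathbf q_j^\top\mathbf p_u+\beta_j$ | $\mathbf p_u+2\mathbf p_b$ |

The first row is the theorem of [1]. The second is the usual least squares fit of a model with biases, for which no shift is needed.

In the third row, $2\mathbf p_b$ cannot be replaced by $\mathbf p_b$. Take $d=N=\lambda=1$ and all $\beta_j=-9$. Let the history be one item with factor $1$ and rating $15$. Let the recommended item have factor $2$, and let the two remaining items have factors $\pm1$. Then $p_u=3$, $B=1/3$, and $p_b=-3$, and both remaining items are aligned. The reference action moves the user to $-3$, so the costs are $0$ and $9$ and the difficulty is $9/2$. Measuring distances from $p_u+p_b=0$ would give the false bound $3$.
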